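# Stateless Partial Caching: Is One Extra Chunk per Miss Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viewers abandon videos and skip through them, so a cache should store popular chunks rather than whole files. Maggi, Gkatzikis, Paschos and Leguay computed the best static partial allocation and asked whether practical algorithms can achieve its gain. Their chunk-LRU can fall short by a constant fraction of a video per request, however small the chunks are. We reduce the long-run gap to one chunk, using policies that remember nothing except the cache content.

We consider equal chunks, $N$ per video and $K$ in the cache, and requests for intervals of chunks, served one at a time. On every request sequence, the expected traffic of a randomized stateless policy exceeds that of the best static allocation by at most one chunk per missed request, plus a one-off term $3KN^2$. This follows from a general theorem that turns resistor networks into caching policies. Another network gives $O(\log^2N)$ chunks per miss and a one-off term $O(KN\log N)$. For prefix requests, also in prefix trees, a deterministic stateless policy achieves $K/(K+1)$ chunks per miss and a one-off term $2KN$. For large catalogs, no deterministic policy has a smaller constant per miss, whatever its memory.

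## I. Introduction

Video caches save core network bandwidth by keeping popular content close to the users. Since most sessions cover only part of a video, popularity varies inside each file as well as between files. Maggi et al. [1] describe this through the audience retention rate $R_i(\tau)$, the probability that a viewer of video $i$ watches instant $\tau$. If the video popularities $p_i$ and the retention rates are known, the best static allocation is a waterfilling on $p_iR_i(\tau)$.

These quantities are usually unknown, and [1] asks whether a practical algorithm can still collect the gain. Its candidate, chunk-LRU, improves on whole-file LRU but does not approach the waterfilling optimum as the chunks shrink (Section III). One could instead learn the popularity of every chunk, but the bookkeeping then grows with the granularity.

We study the opposite extreme: *stateless* policies, which keep no counters, timestamps or recency list. Two questions arise: *i) How close to the best partial allocation can a stateless cache get?* and *ii) Does the answer change when viewers skip?*

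In the long run, one extra chunk per missed request suffices, with or without skipping. The amount of a video that is stored, and its position, can serve as the popularity estimate.

### A. Related Work

Growing the cached part of a file gradually is an established heuristic [2]. The closest scheme is gLRU [3], which admits a few chunks per request, evicts in LRU order, and is analyzed through a characteristic time approximation. Work after [1] has also justified such approximations for layered LRU [4] and combined retention rates with coded delivery [5]. For the prefix trees of language model serving, [6] studies the competitive ratio of LRU and of randomized leaf eviction.

A second line of work minimizes regret against the best static allocation, by gradient methods [7], [8] or perturbed counters [9], [10]. The optimal regret over $T$ requests is of order $\sqrt{CT}$ for a cache of $C$ files. The loss per request of these policies tends to zero, which is less than our one chunk. However, they maintain a numerical variable per item and rely on fractional storage or randomization. Our quadratic potentials descend from the analysis of online gradient descent [11]. The difficulty here is that no fractional solution is kept: the next integral cache must be computed from the current one.

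Memoryless paging was studied by Raghavan and Snir [12], and Coppersmith et al. [13] used resistor networks to design memoryless $k$-server algorithms. We borrow their idea of moving with probabilities given by electrical currents. They bound competitive ratios for single-point requests, whereas we bound an additive gap for requests of whole sets.

Our prefix policy also has precedents outside caching. Adding one node per request is how the LZ78 dictionary grows [14]. Removing all leaves resembles the Misra–Gries decrement [15] and the partial clearing in ZIP's "Shrink" method.

To our knowledge, no stateless policy was previously shown to come within $o(N)$ chunks per request of the static optimum for all request distributions.

### B. Main contributions

The table lists our stateless policies. Each bound compares total traffic, in chunks, with that of the best static allocation. It holds for every request sequence and catalog size, in expectation for the randomized policies.

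| Policy | Requests | Deterministic | Excess per miss | One-off term |
|---|---|---|---|---|
| Grow-and-Trim | prefixes | yes | $K/(K+1)$ | $2KN$ |
| Harmonic | intervals | no | $1$ | $3KN^2$ |
| Dyadic | intervals | no | $O(\log^2N)$ | $O(KN\log N)$ |
| Slide | intervals | yes | $3$, or $1$ if prefetching is free | $KN(N+2)$ |

In addition:

- We derive Harmonic and Dyadic from one theorem on resistor networks, which applies to any family of viewing patterns.
- We prove that, for large catalogs, the constant $K/(K+1)$ is optimal among deterministic policies. It is also optimal among randomized stateless policies that store only requested chunks and evict only to make room.
- We show that a loss of $O(1)$ chunks per request forces a worst-case one-off term of order $KN$, for any policy.
- We give the exact stationary law of a randomized Grow-and-Trim under independent requests.
- In the model of [1] with equal video sizes, we approach the waterfilling bound within three chunks per watched interval, without Che's approximation.

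## II. System Model

The catalog has $M$ videos, each made of $N$ chunks of equal size. The cache holds at most $K\ge1$ chunks. Traffic is measured in chunks.

### A. Viewing Behavior Model

As in [1], a viewer watches a union of intervals of one video. We call each watched interval a *request*. Request $t$ is thus a set $W_t$ of consecutive chunks of one video. In the *viewing abandonment model*, every request starts at chunk 1.

Requests are served one at a time, and the cache may be updated after each. Unless we say otherwise, $W_1,\dots,W_T$ is an arbitrary fixed sequence.

### B. Policies and Excess Traffic

Let $X_t$ be the cache content before request $t$. The chunks of $W_t\setminus X_t$ cross the core network. The request is a *miss* if this set is nonempty, and $m\le T$ denotes the number of misses. We call a policy

- *stateless* if the law of $X_{t+1}$ is a fixed function of $(X_t,W_t)$;
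- *on-demand* if $X_{t+1}\subseteq X_t\cup W_t$, so that updates cause no extra traffic;
- *lazy* if it is on-demand and $|X_{t+1}|\ge|X_t|$.

A *static allocation* is a set $Y$ of at most $K$ chunks. The excess traffic over $Y$ is

$$
\mathrm{Ex}(Y)=\sum_{t=1}^T\big(|W_t\setminus X_t|-|W_t\setminus Y|\big)=\sum_{t=1}^T\big(|W_t\cap Y|-|W_t\cap X_t|\big).
$$

Only Slide is not on-demand, and we account for its updates separately.

Our upper bounds hold for every $Y$ and from every admissible initial content. They therefore apply to every time window, against the best allocation for that window. After a change of popularity, the one-off term is paid once more and no restart is needed.

## III. Performance Limits

We first note that chunk-LRU can lose a number of chunks proportional to $N$. Take two videos, watched in full and requested independently with probabilities $3/4$ and $1/4$, and let $K=N$. Storing the first video serves $3/4$ of the demand.

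Chunk-LRU caches only an initial fraction $\nu$ of each video. If $\nu\ge1/2$, it holds a fraction $\nu$ of the last requested video and at most $1-\nu$ of the other. Consecutive requests agree with probability $5/8$, so it serves at most $5/8$ of the demand. If $\nu<1/2$, it serves less than half. Its excess is thus at least $N/8$ chunks per request, for all $N$ and $\nu$.

The next theorem limits what other policies can do. Its three parts adapt classical arguments from [16], [12] and [9], respectively.

**Theorem 1.** *Let $M\ge2K$. The following hold already in the viewing abandonment model.*

*(a) For every deterministic policy, with any memory and free updates, and every $T$, some sequence and some $Y$ give $m=T$ and $\mathrm{Ex}(Y)\ge\frac{K}{K+1}m$.*

*(b) For every stateless lazy policy, possibly randomized, and every $\varepsilon>0$, there are an initial content, an i.i.d. request law and an allocation $Y$ such that, almost surely, $m$ grows linearly in $T$ and*

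$$
\lim_{T\to\infty}\frac{\mathrm{Ex}(Y)}{m}\ge\frac K{K+1}-\varepsilon .
$$

*(c) Let $N$ divide $K$ and let $0<\alpha\le N/8$. Suppose that a policy, with any memory, randomization and free updates, satisfies $\mathbb E\,\mathrm{Ex}(Y)\le\alpha T+\beta$ for all $T$, all sequences and all $Y$. Then $\beta\ge KN/(80\alpha)$.*

## IV. A Stateless Scheme for Viewing Abandonment

We treat a more general setting, in which files may share prefixes. The chunks are the nodes of a finite forest. A request is a downward path that starts at a root, and every such path has at most $N$ nodes. A video catalog is the case of $M$ disjoint paths.

A set of nodes is *closed* if it contains the ancestors of its members. A *leaf* of a closed set is a member with no child in the set. For videos, the leaves are the last cached chunks.

---

**Grow-and-Trim Algorithm**

**Step 1 (Grow).** On a miss, add the first missing chunk of the request. Forward the other missing chunks without storing them.

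**Step 2 (Trim).** If there are now $K+1$ chunks, delete all current leaves.

---

The *random variant* deletes only one of these leaves, chosen uniformly. Both versions are stateless and on-demand, and the random variant is lazy. Each writes at most one chunk per request.

**Theorem 2.** *For every closed initial content, every sequence of root paths and every static allocation $Y$, Grow-and-Trim satisfies*

$$
\mathrm{Ex}(Y)\le\frac{K}{K+1}\,m+2KN .
$$

*The random variant satisfies the same inequality in expectation.*

The coefficient of $m$ matches Theorem 1(a) and (b) exactly, and the one-off term has the order required by Theorem 1(c). In the worst case, therefore, memory does not improve the long-run excess of a deterministic cache.

**Remark 1.** Suppose that the cache holds $C$ videos and $T\ge C$. With $N=\lceil\sqrt{T/C}\,\rceil$, the excess measured in videos is at most $T/N+2CN\le5\sqrt{CT}$. This is the optimal order of regret in [7], [9].

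Under independent requests the random variant has a product form, analogous to the one for random replacement of whole files [17].

**Proposition 1.** *Let the requests be i.i.d. root paths and put $q_v=\Pr(v\in W_1)$. Assume that more than $K$ nodes have $q_v>0$. Starting from an empty cache, the law of the content under the random variant converges to*

$$
\pi(X)\propto\prod_{v\in X}q_v,\qquad X\text{ closed},\ |X|=K .
$$

The most likely contents consist of $K$ most popular chunks. They are the chunk-level waterfilling allocations.

## V. Stateless Schemes for General Viewing Behavior

When viewers skip, the best allocation may consist of many separate pieces of each video. The policy must then discover both how much of a video to store and where.

### A. The Harmonic Scheme

---

**Harmonic Algorithm**

A request for chunks $a,\dots,b$ of a video arrives. If it is not a miss, do nothing.

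**Step 1.** Let $p$ and $p'$ be the first and last missing chunks of the request. In the same video, let $q$ be the last cached chunk before $a$, if there is one. Let $q'$ be the first cached chunk after $b$, or $N+1$ if there is none.

**Step 2.** Perform at most one of two mutually exclusive moves.

- If $q$ exists, replace $q$ by $p$ with probability $\frac1{2(p-q)}$.
- Replace $q'$ by $p'$ with probability $\frac1{2(q'-p')}$. If $q'=N+1$, this only inserts $p'$.

**Step 3.** If there are now $K+1$ chunks, delete the last cached chunk of one video. A video whose last cached chunk is $k$ is chosen with probability proportional to $\frac1{N+1-k}$.

---

These probabilities are the currents in a chain of resistors. We analyze the construction for an arbitrary network.

### B. Caching Policies from Resistor Networks

Let $\mathcal W$ be any family of subsets of $\{1,\dots,N\}$, the possible requests within a video. Take a finite connected graph whose vertices include the chunks $1,\dots,N$ and a further vertex $g$, the *ground*. Edge $xy$ has conductance $c_{xy}>0$, and $c_x=\sum_yc_{xy}$. Each video gets its own copy of this network.

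The network is *admissible* if, for every $W\in\mathcal W$, there is a vertex set that

- contains $W$, no other chunk, and not $g$, and
- has boundary edges of total conductance at most 1.

Every network becomes admissible after its conductances are scaled down.

For functions with $f(g)=0$, let $Lf(x)=\sum_yc_{xy}(f(x)-f(y))$ for $x\ne g$. The Green matrix $G=L^{-1}$ is symmetric and positive definite, with nonnegative entries [18]. We set $G_{xg}=G_{gx}=0$.

Consider the random walk that moves from $x$ to $y$ with probability $c_{xy}/c_x$. For disjoint vertex sets $A$ and $Z$ with $g\in Z$, define the current from $p\in A$ to $q\in Z$ by

$$
J_{A,Z}(p,q)=c_p\Pr\nolimits_p(\text{the first visit to }A\cup Z\text{ after time }0\text{ is at }q).
$$

Below, $X^i$ denotes the cached part of video $i$.

---

**Network Algorithm**

**Step 1.** On a missed request $W$ for video $i$, put $A=W\setminus X^i$ and $Z=(X^i\setminus W)\cup\{g\}$.

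**Step 2.** Select the pair $(p,q)\in A\times Z$ with probability $J_{A,Z}(p,q)$, and no pair with the remaining probability. If a pair is selected, insert $p$, and delete $q$ unless $q=g$.

**Step 3.** If there are now $K+1$ chunks, delete one. Chunk $p$ of video $j$ is chosen with probability proportional to $J_{X^j,\{g\}}(p,g)$.

---

Two constants of the network govern the performance:

$$
\kappa=\max_{A,Z}\sum_{p\in A,\,q\in Z}J_{A,Z}(p,q)\,(G_{pp}-G_{pq}),
\qquad
\Gamma=\max_{1\le p\le N}\sum_{q=1}^NG_{pq}.
$$

The first maximum is over all pairs that can arise in Step 1.

**Theorem 3.** *For every admissible network, the Network Algorithm is well defined, stateless and lazy. For every initial content, every sequence of requests from $\mathcal W$ and every static allocation $Y$,*

$$
\mathbb E\,\mathrm{Ex}(Y)\le\kappa\,\mathbb E\,m+\tfrac32K\Gamma .
$$

*Moreover, $\kappa\le\max_{1\le p\le N}G_{pp}$.*

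A chain gives our main result for skipping viewers.

**Corollary 1.** *For every initial content, every sequence of interval requests and every $Y$, the Harmonic Algorithm satisfies*

$$
\mathbb E\,\mathrm{Ex}(Y)\le\mathbb E\,m+3KN^2 .
$$

By Theorem 1(b), no stateless lazy policy can replace the coefficient 1 by a smaller constant valid for all $K$.

A binary tree gives a smaller one-off term. Let $N=2^\lambda$ with $\lambda\ge1$; other lengths can be padded with chunks that are never requested. Place the chunks in order at the leaves of a complete binary tree, join the root to $g$, and give every edge conductance $1/(2\lambda)$. We call the resulting policy *Dyadic*.

**Corollary 2.** *For every initial content, every sequence of interval requests and every $Y$, the Dyadic policy satisfies*

$$
\mathbb E\,\mathrm{Ex}(Y)\le2\lambda(\lambda+1)\,\mathbb E\,m+6\lambda KN .
$$

This meets the trade-off of Theorem 1(c) up to a factor $O(\log^3N)$.

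### C. A Deterministic Scheme

Randomness can be removed if the cache may fetch a few unrequested chunks. A *run* is a maximal block of consecutive chunks of a video that are all cached or all uncached. We use two moves.

- A *pull* at the last chunk $c$ of an uncached run inserts $c$ and, if $c<N$, deletes $c+1$.
- A *push* at the last chunk $c$ of a cached run deletes $c$ and, if $c<N$, inserts $c+1$.

---

**Slide Algorithm**

On a missed request for chunks $a,\dots,b$, compute the following steps in order. Only the final content is stored.

**Step 1.** Pull at the end of the run that contains the last missing chunk of the request.

**Step 2.** If this video has a cached chunk before $a$, push at the end of the run that contains the last such chunk.

**Step 3.** While there are more than $K$ chunks, do one round of pushes, at the last cached chunk of every nonempty video.

---

**Theorem 4.** *For every initial content, every sequence of interval requests and every $Y$, Slide satisfies*

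$$
\mathrm{Ex}(Y)\le m+KN(N+1).
$$

*Its updates fetch at most $2m+KN$ further chunks.*

### D. Comparison with the Waterfilling Bound

We now return to the model of [1], with videos of equal size. Sessions are i.i.d., and each watches a union of disjoint intervals, whose number has finite mean $\bar\jmath$. Let $\underline B$ be the traffic per session, in bytes, of the optimal byte-level allocation.

Our policies use chunks of $\Delta$ bytes and a cache of $K\Delta$ bytes. They fetch a missing chunk in full even if it is only partly watched.

**Corollary 3.** *For all popularities and all such viewing laws, the long-run expected traffic per session of the Harmonic Algorithm is at most $\underline B+3\bar\jmath\Delta$. In the viewing abandonment model, that of Grow-and-Trim is at most $\underline B+2\Delta$.*

As the chunks shrink, both policies therefore collect the full gain of optimal static partial caching, with no knowledge of $p_i$ or $R_i$.

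## VI. Conclusions

A cache that remembers only its content can stay within one chunk per miss of the best static partial allocation, in the long run and even when viewers skip. The guarantee is most useful when a typical miss spans many chunks. The chunk size acts as a learning rate: smaller chunks reduce the long-run gap and lengthen the adaptation.

For abandonment, the constant per miss is exact and the one-off term has the optimal order. For skipping, we obtain either the optimal constant or a nearly optimal one-off term. Whether one stateless policy can achieve both remains open. We have not evaluated the policies on traces.

## VII. Appendix

### A. Proof of Theorem 1

**(a)** Use $K+1$ videos. Before each request, one of them has no cached chunk, and we request it in full. Since the policy is deterministic, this defines a fixed sequence, on which the cache serves nothing. Let $Y$ consist of the first chunks of the $K$ most requested videos. At least $KT/(K+1)$ requests find a chunk in $Y$.

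**(b)** Use $K+1$ videos whose viewers watch only the first chunk, and start with $K$ of these chunks cached. By laziness, exactly one of the $K+1$ chunks, the *hole*, is absent at any time, and it can change only on a miss. By statelessness, the holes at successive misses form a Markov chain whose kernel does not depend on the popularities.

Start in a closed irreducible class of this chain, and let $\sigma$ be its stationary law, extended by zero. Choose a chunk $h^*$ with $\sigma(h^*)\le1/(K+1)$. Give it popularity $\delta$, and give every other chunk popularity $(1-\delta)/K$.

With hole $h$, the time to the next miss is geometric with mean $1/p_h$. By the ergodic theorem, almost surely

$$
\frac Tm\to\sum_h\frac{\sigma(h)}{p_h}\le\frac1{(K+1)\delta}+\frac K{1-\delta}.
$$

Let $Y$ consist of the $K$ chunks other than $h^*$. It misses $\delta T+o(T)$ times. Hence

$$
\lim\frac{\mathrm{Ex}(Y)}m\ge1-\frac1{K+1}-\frac{\delta K}{1-\delta},
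$$

and it suffices to take $\delta$ small.

**(c)** Put $C=K/N$. Request $2C$ videos in full, independently and uniformly. Any policy serves at most $TK/(2C)=TN/2$ chunks in expectation.

Group the videos in $C$ pairs, and let $Y$ contain the more requested video of each pair. If $D$ is the difference between the request counts in a pair, then $Y$ serves $TN/2+(K/2)\,\mathbb E|D|$ chunks in expectation.

Let $x=T/C\ge1$. The variable $D$ is a sum of $T$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/C$. Thus $\mathbb ED^2=x$ and $\mathbb ED^4\le x+3x^2\le4x^2$. By Hölder's inequality,

$$
\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac{\sqrt x}2 .
$$

Averaging the assumed bound over the sequences gives $\alpha T+\beta\ge\sqrt{KNT}/4$ for all $T\ge C$.

Let $T_0=KN/(64\alpha^2)$, which is at least $C$. Take $T=\lceil T_0\rceil=sT_0$, where $1\le s\le2$. Then

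$$
\beta\ge\alpha T_0(2\sqrt s-s)\ge0.8\,\alpha T_0=\frac{KN}{80\alpha}.\qquad\blacksquare
$$

### B. Proof of Theorem 2

If a node of $Y$ has an ancestor outside $Y$, replacing the node by that ancestor cannot decrease any $|W_t\cap Y|$. We may therefore assume that $Y$ is closed. The cache content is always closed.

For $v\in Y$, let $h(v)$ be the number of edges of a longest downward path from $v$ inside $Y$. For $v\notin Y$, let $r(v)$ be the number of nodes outside $Y$ on the path from the root to $v$, including $v$. Define

$$
\Psi(X)=\sum_{v\in Y\setminus X}h(v)+\sum_{v\in X\setminus Y}r(v),
\qquad
w(v)=\begin{cases}h(v),&v\in Y,\\-r(v),&v\notin Y.\end{cases}
$$

Inserting $v$ changes $\Psi$ by $-w(v)$, and deleting $v$ changes it by $w(v)$. For $|X|\le K$ we have $0\le\Psi(X)\le K(2N-1)$.

*Growing.* A request that is not a miss has nonpositive excess and leaves $X$ unchanged. Consider a miss $W$ whose first missing node $v$ is its $j$-th node, so that $|W\cap X|=j-1$. If $v\in Y$, then $|W\cap Y|\le j+h(v)$. If $v\notin Y$, then $|W\cap Y|=j-r(v)$. In both cases

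$$
|W\cap Y|-|W\cap X|\le1+w(v).
$$

So the excess of the request plus the change of $\Psi$ in Step 1 is at most 1.

*Trimming.* Let $|X|=K+1$, and let $\Lambda$ be the set of leaves of $X$. The sets of strict descendants of distinct leaves are disjoint and lie outside $X$. Hence

$$
\sum_{v\in\Lambda\cap Y}h(v)\le|Y\setminus X| .
$$

Every node of $X\setminus Y$ lies on the root path of some leaf of $X$. That leaf is outside $Y$, because $Y$ is closed. Hence

$$
\sum_{v\in\Lambda\setminus Y}r(v)\ge|X\setminus Y| .
$$

Subtracting gives

$$
\sum_{v\in\Lambda}w(v)\le|Y|-|X|\le-1 .
$$

Since $|\Lambda|\le K+1$, Step 2 lowers $\Psi$ by at least $1/(K+1)$ times the number of deleted nodes. For the random variant this holds in conditional expectation.

*Summing.* There are $m$ insertions, and hence at least $m-K$ deletions. Therefore

$$
\mathrm{Ex}(Y)\le m-\frac{m-K}{K+1}+K(2N-1)\le\frac K{K+1}m+2KN,
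$$

in expectation for the random variant. $\blacksquare$

### C. Proof of Proposition 1

The cache fills almost surely. It then moves among the closed $K$-sets of nodes with $q_v>0$.

Let $X\ne X'$ be two such sets whose union $U$ has $K+1$ nodes, and write $U=X\cup\{v\}=X'\cup\{v'\}$. Both $v$ and $v'$ are leaves of $U$. In state $X$, the node $v$ is the first missing node of a request exactly when the request contains it. If $U$ has $\ell$ leaves, the transition probabilities from $X$ to $X'$ and back are therefore $q_v/\ell$ and $q_{v'}/\ell$. Since $\pi(X)q_v=\pi(X')q_{v'}$, detailed balance holds.

Now let $X\ne X'$ be any two states. With positive probability, the chain inserts a shallowest node of $X'\setminus X$ and deletes a deepest node of $X\setminus X'$. This brings it closer to $X'$, so the chain is irreducible. It is aperiodic because the inserted node may be deleted at once. $\blacksquare$

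### D. Proof of Theorem 3

*An identity for currents.* Fix $A$ and $Z$, and write $J=J_{A,Z}$. Let $\varphi(x)$ be the probability that the walk from $x$ hits $A$ before $Z$. Then $0\le\varphi\le1$, with $\varphi=1$ on $A$, $\varphi=0$ on $Z$, and $L\varphi=0$ elsewhere.

Conditioning on the first step gives

$$
L\varphi(p)=\sum_{q\in Z}J(p,q)\qquad(p\in A).
$$

For $q\in Z\setminus\{g\}$, the quantity $-L\varphi(q)$ is $c_q$ times the probability that the first visit to $A\cup Z$ after time 0 lies in $A$. By reversibility of the walk,

$$
L\varphi(q)=-\sum_{p\in A}J(p,q).
$$

Let $d$ be any vector supported on the chunks, and put $u=Gd$, so that $u(g)=0$. By the symmetry of $L$,

$$
\sum_{p\in A,\,q\in Z}J(p,q)\big(u(p)-u(q)\big)=\langle L\varphi,u\rangle=\langle\varphi,d\rangle. \tag{1}
$$

*The policy is well defined.* The total current is $\sum J(p,q)=\langle L\varphi,\varphi\rangle$. By the Dirichlet principle [18], this is the minimum of $\sum_{\text{edges }xy}c_{xy}(f(x)-f(y))^2$ over functions equal to 1 on $A$ and 0 on $Z$. For the sets of Step 1, take for $f$ the indicator of the vertex set given by admissibility. This shows that the probabilities in Step 2 sum to at most 1. As $G$ has nonnegative entries, it also shows that $\kappa\le\max_pG_{pp}$.

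The weights in Step 3 have a positive sum because the network is connected. The policy is stateless and lazy by construction.

*The potential.* Put $d=\mathbf 1_Y-\mathbf 1_X$ and $u=Gd$, where $G$ acts separately on each video. Define

$$
\Psi(X)=\tfrac12\langle d,Gd\rangle+\tfrac12\sum_{v\in X}G_{vv}.
$$

If $|X|\le K$, then $d$ has at most $2K$ nonzero entries, all equal to $\pm1$. Hence $0\le\Psi\le\frac32K\Gamma$. Expanding the quadratic form shows that

- inserting $p$ and deleting $q$, where possibly $q=g$, changes $\Psi$ by $-u(p)+u(q)+G_{pp}-G_{pq}$;
- deleting $p$ alone changes $\Psi$ by $u(p)$.

*Step 2.* By (1) and the definition of $\kappa$, the expected change of $\Psi$ is at most $\kappa-\langle\varphi,d\rangle$. We compare $\varphi$ with $\mathbf 1_W$ on the requested video.

- On an uncached chunk, $d\ge0$. Also $\varphi\ge\mathbf 1_W$, because requested uncached chunks lie in $A$.
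- On a cached chunk, $d\le0$. Also $\varphi\le\mathbf 1_W$, because unrequested cached chunks lie in $Z$.

Consequently

$$
\langle\varphi,d\rangle\ge\langle\mathbf 1_W,d\rangle=|W\cap Y|-|W\cap X| .
$$

So the excess of the request plus the expected change of $\Psi$ in Step 2 is at most $\kappa$.

*Step 3.* Now let $X$, $d$ and $u$ refer to the content with $K+1$ chunks. Apply (1) to each video $j$ with $A=X^j$ and $Z=\{g\}$. The resulting function $\varphi$ equals 1 on $X$ and is at most 1 everywhere. Summing over the videos,

$$
\sum_j\sum_{p\in X^j}J_{X^j,\{g\}}(p,g)\,u(p)=\sum_{v\in Y}\varphi(v)-|X|\le K-(K+1)<0 .
$$

The expected change of $\Psi$ in Step 3 is a positive multiple of the left side, so it is negative.

*Summing.* A request that is not a miss has nonpositive excess and changes nothing. Thus for every $t$,

$$
|W_t\cap Y|-|W_t\cap X_t|+\mathbb E\big[\Psi(X_{t+1})-\Psi(X_t)\mid X_t\big]\le\kappa\,\mathbf 1\{W_t\not\subseteq X_t\}.
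$$

Taking expectations and summing over $t$ proves the theorem. $\blacksquare$

### E. Proof of Corollaries 1 and 2

In a tree network, $G_{pq}$ is the resistance of the common part of the paths from $p$ and $q$ to the ground.

*The chain.* Take the path $1,2,\dots,N,N+1$, with $g=N+1$ and all conductances $1/2$. An interval has at most two boundary edges, so the network is admissible. We have $G_{pq}=2(N+1-\max(p,q))$, and hence $\Gamma=N(N+1)\le2N^2$.

Use the notation of the Harmonic Algorithm. A walk that leaves $A$ can reach $Z$ before returning to $A$ only by going from $p$ to $q$, or from $p'$ to $q'$. By the gambler's ruin formula,

$$
J(p,q)=\frac1{2(p-q)},\qquad J(p',q')=\frac1{2(q'-p')},
$$

where the first current is absent if $q$ does not exist. In Step 3, only the last cached chunk $k$ of a video has positive weight, namely $1/(2(N+1-k))$. The Network Algorithm is therefore the Harmonic Algorithm.

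Finally, $G_{pp}-G_{pq}=0$ and $G_{p'p'}-G_{p'q'}=2(q'-p')$. Thus $\kappa=1$, and Theorem 3 gives Corollary 1.

*The binary tree.* An interval is the set of leaves of at most $2\lambda$ disjoint complete subtrees. Each subtree has one boundary edge, so the network is admissible.

Here $G_{pq}$ is $2\lambda$ times the number of common ancestors of $p$ and $q$ in the binary tree, counting a vertex as its own ancestor. Hence

$$
\kappa\le2\lambda(\lambda+1),\qquad\Gamma=2\lambda(1+2+\dots+N)\le4\lambda N .
$$

Theorem 3 gives Corollary 2. $\blacksquare$

### F. Proof of Theorem 4

For each video and $0\le k\le N$, let $D_k$ be the number of its first $k$ chunks that lie in $Y$, minus the number that are cached. Define

$$
\Psi=\sum_{\text{videos}}\ \sum_{k=1}^N\frac{D_k(D_k-1)}2 .
$$

Each term lies between 0 and $|D_k|(N+1)/2$. For fixed $k$ and $|X|\le K$, the values $|D_k|$ sum to at most $2K$ over the videos. Hence $0\le\Psi\le KN(N+1)$ before each request.

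A pull at $c$ lowers $D_c$ by one and changes no other $D_k$, so it changes $\Psi$ by $1-D_c$. A push at $c$ raises $D_c$ by one and changes $\Psi$ by $D_c$. We also use that $D_k\le D_{k-1}$ if chunk $k$ is cached, and $D_k\ge D_{k-1}$ if it is not.

The excess of a request $a,\dots,b$ is $D_b-D_{a-1}$. It is nonpositive unless the request is a miss, so consider a miss.

*Step 1.* Let the pull be at $c$. If $c\le b$, the chunks $c+1,\dots,b$ are cached. If $c>b$, the chunks $b+1,\dots,c$ are uncached. Either way $D_c\ge D_b$, so $\Psi$ changes by at most $1-D_b$. Since $c\ge a$, the value $D_{a-1}$ is unaffected.

*Step 2.* Let the push be at $c$. If $c<a$, the chunks $c+1,\dots,a-1$ are uncached. If $c\ge a$, the chunks $a,\dots,c$ are cached. Either way $\Psi$ changes by $D_c\le D_{a-1}$. If there is no push, nothing before $a$ is cached, and the change is $0\le D_{a-1}$.

*Step 3.* The last cached chunk $c$ of a video satisfies $D_c\le D_N$. The sum of $D_N$ over the nonempty videos is at most $|Y|-|X|<0$, so every round lowers $\Psi$. Within $N$ rounds some chunk is pushed off the end of its video, and the loop stops.

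Thus the excess of a miss plus the change of $\Psi$ is at most 1. Summing gives the first claim.

For the second claim, consider $\sum(N+1-k)$, summed over the positions $k$ of all cached chunks. This quantity is nonnegative and initially at most $KN$. A pull raises it by one and a push lowers it by one. There are $m$ pulls, hence at most $m+KN$ pushes, and each move inserts at most one chunk. $\blacksquare$

### G. Proof of Corollary 3

Let $y_v$ be the fraction of chunk $v$ stored by the optimal byte-level allocation, so that $\sum_vy_v\le K$. Round each watched interval outward to whole chunks, and let $n_v$ be the expected number of requests per session that contain $v$.

The function $z\mapsto\Delta\sum_vn_v(1-z_v)$ is affine. Over $\{0\le z_v\le1,\ \sum_vz_v\le K\}$, it is minimized by the indicator of a static allocation $Y$. The expected traffic per session of $Y$ is therefore at most $\Delta\sum_vn_v(1-y_v)$.

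A fully watched chunk contributes $\Delta(1-y_v)$ to this sum, which is its traffic under the byte-level allocation. A partly watched chunk contributes at most $\Delta$. There are at most two such chunks per interval, and at most one per prefix. Hence the traffic of $Y$ is at most $\underline B+2\bar\jmath\Delta$ in general, and at most $\underline B+\Delta$ under abandonment.

Condition on the first $n$ sessions and apply Corollary 1 or Theorem 2, bounding $m$ by the number of requests. Taking expectations, dividing by $n$ and letting $n\to\infty$ gives both claims. $\blacksquare$
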